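# A Short Proof of the Wrap-Decoding Bound for Asynchronous Unsourced Multiple Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Lin, Mross, and Jorswieck bound the per-user probability of error (PUPE) of the asynchronous unsourced multiple access channel (AUMAC) with unknown delays by a saddlepoint formula plus $O(e^{-n}/\sqrt n)$. We prove their theorem without expanding around, or locating, any saddlepoint. The proof conditions on the interference caused by wrong delays and applies one elementary inequality for Gaussian quadratic forms. For a fixed number of users, fixed powers, and a fixed delay-to-blocklength ratio, the remainder can be taken to be zero beyond an explicit blocklength, whatever the number of messages. As in the original proof, the PUPE is averaged over the codebook. A supplementary argument shows that, for large blocklengths, a single deterministic code meets the same bound for all delays.

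## I. Introduction

In unsourced multiple access [2], all active users share a codebook, and the receiver has to recover the list of their messages. When the codewords arrive with unknown delays, a further kind of error appears: a correct message may be paired with a wrong delay. The number of such delay patterns is exponential in the number of users.

Wu, Lin, Mross, and Jorswieck [1] treat this problem with a wrap-decoder, an idea they trace to [3]. Their main result, [1, Theorem 1], bounds the contribution of a pattern using only its numbers of wrong messages and wrong delays. Their proof, the only one we know, applies a saddlepoint expansion to the random-coding union (RCU) bound [4] for each pattern. The saddlepoint depends on the pattern. It must therefore be localized by a lemma on derivatives of eigenvalues, and the curvature there needs a separate estimate.

We avoid these steps by two observations. First, once the interference from wrong delays is fixed, it only shifts the mean of a Gaussian vector. Second, the saddlepoint formula has an inequality version that holds at every tilting parameter, with a prefactor that does not depend on the mean. We can then substitute the tilting parameter named in the theorem, whether or not it is a saddlepoint. No expansion error has to be estimated.

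The decomposition into error events, the exponent, and the determinant estimate follow [1], and are derived in full below. Laplace inversion of the RCU bound appears in [5], and [6] gives rigorous asymptotics for discrete channels. Gaining a factor of order $n^{-1/2}$ over the Chernoff bound on the pairwise error probability is a known device [4, Lemma 47], [6], [7]. Our estimate of a characteristic function is a variant of [8, Lemma 3]. The contribution here is to combine these ideas so that the saddlepoint analysis becomes unnecessary.

Appendices A and C replace the proof in [1]. Appendix B adds a step that is not carried out there, namely selecting one codebook for all delay vectors.

*Notation:* We write $K,D,\rho$ for the quantities $\mathsf K_{\rm a},\mathsf D_{\rm m},t_s$ of [1]. Logarithms are natural, and $[k]=\{1,\dots,k\}$. A prime on a function denotes its derivative in $\rho$.

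## II. System Model and Preliminaries

Each of $K$ users draws a message independently and uniformly from $[M]$, where $M\ge K$. A common encoder maps it to a vector $x\in\mathbb R^n$ with $\|x\|^2\le nP'$.

**Definition 1.** A *delay vector* is an element $d\in\{0,\dots,D\}^K$, where $D=\alpha n$ is an integer and $0\le\alpha<1$. We put $\bar\alpha=1-\alpha$ and let $\nu$ be the smallest nonzero number among $D$ and $n-D$.

The receiver, which does not know $d$, observes
$$Y_\ell=\sum_{i=1}^K X_{i,\ell-d_i}+N_\ell,\qquad \ell\in[n+D].$$
Here $X_i$ is the codeword of user $i$, extended by zeros, and the $N_\ell$ are i.i.d. $\mathcal N(0,1)$.

**Definition 2.** A decoder outputs $K$ distinct messages. A user is in error if its message is missing from the output or is shared with another user. The *PUPE* is the expected fraction of users in error.

In the *random code* of power $P\le P'$, the codewords are i.i.d. $\mathcal N(0,P\mathbf I)$. A user whose codeword violates the power constraint sends zero and is also counted as an error.

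Adding the last $D$ received symbols to the first $D$ gives the length-$n$ vector
$$\tilde Y=\sum_{i=1}^K\mathbf S^{d_i}X_i+Z,$$
where $\mathbf S$ is the cyclic shift. The $Z_j\sim\mathcal N(0,\iota_j)$ are independent, with $\iota_j=2$ for $j\le D$ and $\iota_j=1$ otherwise. The *wrap-decoder* selects $K$ distinct messages, and a delay for each, so that the sum of the shifted codewords is closest to $\tilde Y$.

We use the Gaussian identity
$$\mathbb E\,e^{-aG^2}=\frac{\exp\!\big(-ab^2/(1+2av)\big)}{\sqrt{1+2av}},\qquad G\sim\mathcal N(b,v),\quad \operatorname{Re}(1+2av)>0.\tag{1}$$

## III. Main Results

Subsection A states the bound for the random code, and Subsection B states it for a deterministic code.

### A. Decoding With a Random Codebook

We first recall the quantities of [1, Theorem 1]. Fix $s\in[K]$, $0\le s_1\le K-s$, and $t>0$. Let $I=(0,\min\{1,1/(4t)\})$ and
$$\theta=\binom{M-K}{s}(1+D)^s,\qquad u=2sPt,$$
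$$Q_\iota=1+u(1+\rho)(1-2\iota t\rho),\qquad f_\iota=\frac{t\rho(1-2\iota t\rho)}{Q_\iota}.$$
Values of $s$ with $\theta=0$ describe no error event and are omitted, so $\theta\ge1$. With $F=\alpha f_2+\bar\alpha f_1$ and $\bar\lambda=4s_1Pf_1$, define
$$g(\rho)=\rho\log\theta+\frac n2\Big[(1-\rho)\log(1+u)-\alpha\log Q_2-\bar\alpha\log Q_1\Big],$$
$$\bar g(\rho)=g(\rho)-\frac{2ns_1PF}{\sqrt{1+2\bar\lambda+\bar\lambda^2/3}},$$
$$(\underline\gamma,\bar\gamma)=\begin{cases}2ns_1P\,\big(F'/(1+2\bar\lambda),\ F'\big),&f_2'\ge0,\\[2pt] 4ns_1P\,\big(f_2',\ f_1'\big),&f_2'<0.\end{cases}$$
Let $T,\underline T,\bar T\in I$ solve $g'=0$, $g'=\underline\gamma$, and $g'=\bar\gamma$, respectively. Put $T^*=\min\{\underline T(1-\underline T),\bar T(1-\bar T)\}$ and
$$\Phi(s,0)=\inf_{t>0}\frac{e^{g(T)}}{T(1-T)\sqrt{2\pi g''(T)}},\qquad 
\Phi(s,s_1)=\inf_{t>0}\frac{e^{\bar g(\underline T)}}{T^*\sqrt{2\pi\inf_I g''}}\quad(s_1\ge1).\tag{2}$$
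We call $t$ *admissible* for $(s,s_1)$ if the points needed in (2) exist. As in [1], any other $t$ contributes the value $1$. Finally, let
$$w(s,s_1)=\frac sK\binom Ks\binom{K-s}{s_1}(1+D)^{s_1},\qquad \Gamma=\sum_{s=1}^K\sum_{s_1=0}^{K-s}w(s,s_1)\Phi(s,s_1),$$
$$p_0=\frac{K(K-1)}{2M}+K\Pr(P\chi_n^2>nP'),\qquad t_{\max}=2K+\log(1+2KP).$$

**Theorem 1.** *Let $0<P\le P'$ and $\nu>4$. For every delay vector, the random code with the wrap-decoder satisfies*
$$\mathrm{PUPE}\le p_0+\eta\,\Gamma,\qquad \eta=(1-4/\nu)^{-1/2}.\tag{3}$$
*The factor $\eta$ can be replaced by $1$ if*
$$n\ge10(1+3/P)^2\quad\text{and}\quad \nu\ge4+64t_{\max}^2.\tag{4}$$

Appendix A contains the proof.

For fixed $K,P,\alpha$, condition (4) fails for only finitely many $n$, and for these the PUPE is at most $1$. Hence, uniformly in $M$ and $d$,
$$\mathrm{PUPE}\le p_0+\Gamma+O\big(e^{-n}/\sqrt n\big),\tag{5}$$
which is the bound of [1, Theorem 1].

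### B. Decoding With One Codebook for All Delays

Theorem 1, like the proof in [1], averages over the codebook separately for each $d$. The existence claim of [1, Theorem 1] also holds under the stricter reading that one deterministic code must serve every $d$.

**Theorem 2.** *Fix $K$, $\alpha$, and $0<P\le P'$. There is an $n_0$ such that, for all $n\ge n_0$ and $M\ge K$, some deterministic encoder and decoder satisfy the power constraint and have $\mathrm{PUPE}\le p_0+\Gamma$ for every delay vector.*

Appendix B contains the proof. The threshold $n_0$ is not made explicit, and the code need not be the one in Theorem 1. As before, (5) follows for all $n$.

## IV. Numerical Results

The curves in [1] use $n=4000$ and $\alpha\in\{0.2,0.4\}$, and neglect the remainder. For these values, (3) gives $\eta<1.0026$ for all $K$, $M$, and $P$. The neglected term is therefore at most $0.26\%$ of $\Gamma$.

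Condition (4) is not met for the user numbers considered there. However, Appendix A removes $\eta$ separately for each $t$. At these values of $n$ and $\alpha$, it does so whenever $P\ge0.16$ and $t\le3.5$.

## V. Conclusions

After conditioning on the delay interference, one inequality bounds all delay patterns with the same prefactor. This proves the wrap-decoding bound without saddlepoint localization or asymptotic expansion. For fixed $K$, $P$, and $\alpha$, it also removes the remainder at all sufficiently large blocklengths.

## Appendix A: Proof of Theorem 1

We apply the following lemma twice. It is proved in Appendix C.

**Lemma 1.** *Let $0<\rho<1$ and*
$$W=c+\sum_{k=1}^m\frac{(\xi_k+\mu_k)^2}{2r_k},$$
*where the $\xi_k$ are i.i.d. $\mathcal N(0,1)$, $c,\mu_k\in\mathbb R$, and $r_k\in\mathbb R\setminus[0,\rho]$. Put $\delta=\min_k|r_k-\rho|$ and $V=\frac12\sum_k(r_k-\rho)^{-2}$. Let $V_0=V$ if $\delta^2\ge\rho(1-\rho)$, and $V_0=V-2/\delta^2$ otherwise. If $V_0>0$, then*
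$$\mathbb E\min\{1,e^W\}\le\frac{\mathbb E\,e^{\rho W}}{\rho(1-\rho)\sqrt{2\pi V_0}}.$$

Note that $V_0$ does not depend on the means $\mu_k$.

**1) Error events.** Outside an event of probability at most $p_0$, the messages are distinct and no transmitted codeword is replaced by zero. At an additive cost of $p_0$, we may thus analyze distinct messages sent with unmodified Gaussian codewords.

Fix a set $\mathcal S$ of $s$ missed users. Fix also delay estimates $\hat d_i$ for the other users, exactly $s_1$ of them wrong. Put
$$X=\sum_{i\in\mathcal S}\mathbf S^{d_i}X_i,\qquad B=\sum_{i\notin\mathcal S}(\mathbf S^{d_i}-\mathbf S^{\hat d_i})X_i .$$
There are $\theta$ sums $\bar X$ of $s$ distinct unsent codewords with arbitrary delays. The decoder can produce this pattern only on the event
$$\mathcal E=\{\|X+B+Z-\bar X\|^2\le\|Z\|^2\text{ for some }\bar X\}.$$
For each candidate, $X,B,Z,\bar X$ are independent, and $X,\bar X\sim\mathcal N(0,sP\mathbf I)$. Let $q$ be the probability that one candidate satisfies the inequality, given $X,B,Z$. The union bound gives
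$$\Pr(\mathcal E)\le\mathbb E\min\{1,\theta q\},\qquad \mathrm{PUPE}\le p_0+\sum_{s,s_1}w(s,s_1)\max\Pr(\mathcal E),\tag{6}$$
where the maximum is over the patterns with the given $s,s_1$.

We will show that, for every $t>0$ and every $\rho\in I$,
$$\Pr(\mathcal E)\le\frac{\eta\,e^{\bar g(\rho)}}{\rho(1-\rho)\sqrt{2\pi g''(\rho)}}.\tag{7}$$
This implies (3). For $s_1=0$, take $\rho=T$. For $s_1\ge1$, take $\rho=\underline T$ and use $\underline T(1-\underline T)\ge T^*$ and $g''(\underline T)\ge\inf_Ig''$.

**2) The pairwise probability.** Condition on $X,B,Z$ and let $W_0=2t(\|Z\|^2-\|X+B+Z-\bar X\|^2)$. Then $q\le\mathbb E\min\{1,e^{W_0}\}$. Apply Lemma 1 with tilting parameter $1/2$ and all $r_k=-1/(2u)$. Here $\delta=(1+1/u)/2>1/2$, so $V_0=n/(2\delta^2)$. Combining the result with the Chernoff bound $q\le\mathbb E\,e^{W_0/2}$ and with (1), we get
$$\theta q\le\kappa e^W,\qquad \kappa=\min\Big\{1,\frac{2(1+1/u)}{\sqrt{\pi n}}\Big\},\tag{8}$$
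where
$$W=\log\theta-\frac n2\log(1+u)+\sum_{j=1}^nW_j,\qquad W_j=tZ_j^2-\frac{t(X_j+B_j+Z_j)^2}{1+u}.$$
From here on, the subscript $j$ denotes a coordinate.

**3) The exponent.** Let $\iota=\iota_j$ and $h=1-2\iota t\rho\in(0,1)$. Multiplication by $e^{\rho tZ_j^2}$ turns the density of $Z_j$ into $h^{-1/2}$ times that of $\mathcal N(0,\iota/h)$. Now use (1) with $a=\rho t/(1+u)$ and $v=sP+\iota/h$. Since $h(1+2av)=Q_\iota/(1+u)$,
$$\mathbb E[e^{\rho W_j}\mid B]=\sqrt{\frac{1+u}{Q_\iota}}\;e^{-f_\iota B_j^2}.\tag{9}$$
Hence $\mathbb E[e^{\rho W}\mid B]=e^{g(\rho)-B^\top\mathbf AB}$, where $\mathbf A=\operatorname{diag}(f_{\iota_j})$. Note that $f_\iota=t\rho/(1/h+u(1+\rho))$ is positive and decreasing in $\iota$.

The covariance $\boldsymbol\Sigma$ of $B$ is a sum of $s_1$ matrices $P(2\mathbf I-\mathbf S^k-\mathbf S^{-k})$ with $0<k<n$. Its diagonal entries are $2s_1P$, and its operator norm is at most $4s_1P$. The eigenvalues $\lambda_j$ of $\mathbf A^{1/2}\boldsymbol\Sigma\mathbf A^{1/2}$ therefore lie in $[0,\bar\lambda]$ and sum to $2ns_1PF$.

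For $x\ge0$, we have $\log(1+x)\ge x/\sqrt{1+x+x^2/12}$. Indeed, both sides vanish at $0$, and comparing derivatives reduces to the AM–GM inequality $(1+x)^2(1+x+x^2/4)\le(1+x+x^2/12)^3$. Taking $x=2\lambda_j$ gives
$$\mathbb E\,e^{\rho W}=e^{g(\rho)}\prod_j(1+2\lambda_j)^{-1/2}\le e^{\bar g(\rho)}.\tag{10}$$

**4) The prefactor.** Given $B$, the pair $\big(Z_j/\sqrt{\iota_j},\,(X_j+B_j)/\sqrt{sP}\big)$ is Gaussian with identity covariance. The variable $W_j$ is a nondegenerate quadratic form in this pair, and $B$ affects only the mean of the pair. Diagonalizing each form puts $W$ into the shape of Lemma 1, with two numbers $r,\tilde r$ per coordinate that do not depend on $B$.

To identify them, set $B=0$ and compare (1) with (9) for small $\rho$. This gives $(1-\rho/r)(1-\rho/\tilde r)=Q_{\iota_j}(\rho)/(1+u)$. Thus the $r_k$ are the zeros of $Q_{\iota_1},\dots,Q_{\iota_n}$, which has three consequences:

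- They lie outside $[-1,1/(4t)]$, because $Q_1,Q_2\ge1$ on that interval.
- We have $V=-\frac12\sum_j(\log Q_{\iota_j})''=g''(\rho)$. In particular, $g$ is convex.
- Each zero occurs at least $\nu$ times, so $V\ge\nu/(2\delta^2)$ and $V_0\ge(1-4/\nu)V$.

Apply Lemma 1 to $W+\log\kappa$ given $B$, and then average over $B$. By (6), (8), and (10),
$$\Pr(\mathcal E)\le\frac{\kappa^\rho e^{\bar g(\rho)}}{\rho(1-\rho)\sqrt{2\pi V_0}}.\tag{11}$$
Since $\kappa\le1$, this proves (7), and hence (3).

**5) Removing $\eta$.** Suppose that $n\ge10(1+3/P)^2$ and $\nu\ge4+64t^2$. If $\delta^2\ge\rho(1-\rho)$, then $V_0=g''(\rho)$, and (11) gives (7) without $\eta$. Otherwise, the zero $r$ nearest to $\rho$ satisfies
$$\frac1{4t}<r<\rho+\sqrt{\rho(1-\rho)}\le\sqrt{2\rho}.$$
It follows that $\rho>1/(32t^2)\ge2/(\nu-4)$. It also follows that $t>1/6$, so $u>P/3$ and $\kappa\le2/\sqrt{10\pi}<1/e$. Therefore $\kappa^\rho\le e^{-2/(\nu-4)}\le\sqrt{1-4/\nu}$, and (11) again gives (7) without $\eta$.

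It remains to check that every admissible $t$ is at most $t_{\max}$. Since $2h-1\le h^2$ and $Q_\iota\ge(1+u)h$,
$$f_\iota'=\frac{t(2h-1+uh^2)}{Q_\iota^2}\le\frac t{1+u}.$$
Hence $\underline\gamma\le2ns_1Pt/(1+u)$. Convexity of $g$ and the equation defining $T$ or $\underline T$ now give
$$\frac2ng'(0)=\frac2n\log\theta-\log(1+u)+\frac{u\,(2(1+\alpha)t-1)}{1+u}\le\frac{2s_1}{s}\cdot\frac u{1+u}.\tag{12}$$
As $\theta\ge1$ and $s_1/s\le K-1$, we obtain
$$2t\le2K-1+(1+1/u)\log(1+u)\le2K+\log(1+2KP)+t.$$
Thus $t\le t_{\max}$. ∎

## Appendix B: Proof of Theorem 2

We gain an exponential factor, which pays for a union bound over the delay vectors. Throughout, $n$ is large, and the positive constants $c,c_1,C$ depend only on $K,P,P',\alpha$.

If $\alpha=0$, there is only one delay vector and Theorem 1 suffices, so let $\alpha>0$. We may also assume $\Gamma<1$. Since $w\ge1$, each infimum in (2) is then an infimum over a nonempty set of admissible $t$.

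Draw the codewords independently from $\mathcal N(0,P'\mathbf I)$ conditioned on $\|x\|^2\le nP'$. By the central limit theorem, the conditioning multiplies the density by at most $3$. Let $p(s,s_1)$ be the largest value of $\Pr(\mathcal E)$ in this ensemble, over all $d$ and all patterns. Gallager's inequality $\min\{1,x\}\le x^\rho$ for $0<\rho<1$ [9] gives
$$p(s,s_1)\le9^K\,\mathbb E(\theta q)^\rho,\tag{13}$$
where the right side is computed with unconditioned codewords of power $P'$. Summing the collision-free error over all delay vectors shows that some codebook satisfies, for every $d$,
$$\mathrm{PUPE}\le\frac{K(K-1)}{2M}+(1+D)^K\sum_{s,s_1}w(s,s_1)\,p(s,s_1).\tag{14}$$

**1) The case $P<P'$.** We now display the argument $t$ of $\bar g$. Rescaling returns the codeword power to $P$ and multiplies the noise variances by $\beta=P/P'<1$. In (9), this increases $f_\iota$, and it increases $Q_\iota$ by at least $4(1-\beta)Pt^2\rho$. For $t\le t_{\max}$, $Q_\iota$ is bounded, so
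$$p(s,s_1)\le9^K\exp\big(\bar g(t,\rho)-c_1nt^2\rho\big),\qquad t\le t_{\max},\ \rho\in I.\tag{15}$$

The function $\psi=(\bar g-\rho\log\theta)/n$ does not depend on $n$ or $M$. It is smooth on the compact set $\{0\le t\le t_{\max},\ 0\le\rho\le1,\ 4t\rho\le1\}$ and vanishes at $t=0$. Hence $|\psi|,|\psi'|\le Ct$ and $|\psi''|\le C$ there.

Let $t$ be admissible and $\rho\in I$. Inequality (12) says precisely that $\bar g'(t,0)\le0$. We claim that
$$p(s,s_1)\le9^Ke^{\bar g(t,\rho)-cn}.\tag{16}$$
Put $t_0=\log(1+P/4)/(16C)$.

- If $t\le t_0$, then $\log\theta\le Cnt_0$ and $\bar g(t,\rho)\ge-Cnt_0$. At the point $(1/8,1/2)$ we have $Q_\iota\ge1+u$, so
$$\bar g(\tfrac18,\tfrac12)\le\tfrac12\log\theta-\tfrac n4\log(1+P/4)\le\bar g(t,\rho)-\tfrac n8\log(1+P/4).$$
Applying (15) at that point gives (16).
- If $t>t_0$, fix a constant $0<\rho_0<\min\{1/(4t_{\max}),\,c_1t_0^2/(2C)\}$ and let $\rho_1=\max\{\rho,\rho_0\}$. From $\bar g'(t,0)\le0$ and $\bar g''\le Cn$, we get $\bar g(t,\rho_1)\le\bar g(t,\rho)+Cn\rho_0^2$. Applying (15) at $(t,\rho_1)$ gives (16).

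Since $g''\le Cn$, the denominators in (2) are $O(\sqrt n)$. By (16), $(1+D)^Kp(s,s_1)\le\Phi(s,s_1)$ for large $n$, and (14) proves the theorem in this case.

**2) The case $P=P'$.** Here $p_0\ge K(K-1)/(2M)+1/3$ for large $n$. By (14), it suffices to make every $p(s,s_1)$ exponentially small.

Give coordinate $j$ the weight $1/\iota_j$ in the decoder's squared distance. Both (13) and (14) remain valid. The Chernoff bound and (9), with $t=1/(2\iota_j(1+\rho))$ in coordinate $j$, give $Q_{\iota_j}=1+u$ in that coordinate, and hence
$$\mathbb E(\theta q)^\rho\le\theta^\rho\prod_j\Big(1+\frac{sP}{\iota_j(1+\rho)}\Big)^{-\rho/2}.\tag{17}$$
Put $a=sP/(1+\alpha)$. For a $t$ admissible for $(s,0)$, inequality (12) yields
$$\frac2n\log\theta\le\log(1+u)+\frac{u-u^2/a}{1+u}\le\log(1+a),$$
because the middle expression has $u$-derivative $(2+u)(1-u/a)/(1+u)^2$. By strict convexity of $x\mapsto\log(1+sP/x)$,
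$$\log(1+a)<\alpha\log(1+sP/2)+\bar\alpha\log(1+sP).$$
Thus (17) is at most $e^{-cn}$ for a small fixed $\rho>0$. ∎

## Appendix C: Proof of Lemma 1

Write $z=\rho+\mathrm iy$. The Fourier transform of $x\mapsto e^{-\rho x}\min\{1,e^x\}$ is $1/(z(1-z))$, which is integrable in $y$. Fourier inversion and Fubini's theorem give
$$\mathbb E\min\{1,e^W\}=\frac1{2\pi}\int_{\mathbb R}\frac{\mathbb E\,e^{zW}}{z(1-z)}\,dy.\tag{18}$$
The numbers $\zeta_k=1-z/r_k$ have positive real part, so (1) gives
$$\mathbb E\,e^{zW}=e^{cz}\prod_k\zeta_k^{-1/2}\exp\Big(\frac{\mu_k^2}2\big(\zeta_k^{-1}-1\big)\Big).$$
Use $\operatorname{Re}(1/\zeta_k)\le1/\operatorname{Re}\zeta_k$, and then Bernoulli's inequality $1+\lambda x\ge(1+x)^\lambda$ with $\lambda=\delta^2/(r_k-\rho)^2\le1$ and $x=y^2/\delta^2$. This yields
$$\frac{|\mathbb E\,e^{zW}|}{\mathbb E\,e^{\rho W}}\le\prod_k\Big(1+\frac{y^2}{(r_k-\rho)^2}\Big)^{-1/4}\le\Big(1+\frac{y^2}{\delta^2}\Big)^{-\delta^2V/2}.$$

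Next, $|z(1-z)|\ge\operatorname{Re}\big(z(1-z)\big)=\rho(1-\rho)+y^2$. This is always at least $\rho(1-\rho)$. If $\delta^2\ge\rho(1-\rho)$, it is at least $\rho(1-\rho)(1+y^2/\delta^2)$. In either case, (18) is at most $\mathbb E\,e^{\rho W}/(2\pi\rho(1-\rho))$ times
$$\int_{\mathbb R}\Big(1+\frac{y^2}{\delta^2}\Big)^{-1-\delta^2V_0/2}dy=\delta\int_{-\pi/2}^{\pi/2}(\cos\phi)^{\delta^2V_0}\,d\phi\le\sqrt{\frac{2\pi}{V_0}}.$$
Here we substituted $y=\delta\tan\phi$ and used $\cos\phi\le e^{-\phi^2/2}$. ∎
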